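# Bottleneck Steiner Tree in the Plane: The Cost of Beating the Factor 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The input consists of an integer $k$ and $n$ points in the Euclidean plane, divided into terminals and candidate Steiner vertices. We seek a tree on the terminals and at most $k$ of the candidates whose longest edge is as short as possible. A polynomial-time 2-approximation is known, whereas the known hardness factor in the plane is $\sqrt2$. We close this gap by proving that every ratio below 2 is NP-hard to attain.

We also determine, almost exactly and under standard hypotheses, how much time a better ratio requires. The answer changes abruptly at $\rho^*=\sqrt{2+\sqrt3}\approx1.932$. Under the Exponential Time Hypothesis (ETH), no fixed ratio below $\rho^*$ can be attained in time $2^{o(\sqrt n)}$, which matches the time needed for an exact solution. For the ratio $\rho^*$ itself, we give a $2^{O(n^{1/3}\log^2n)}$-time algorithm. Under Gap-ETH, no ratio below 2 can be attained in time $2^{o(n^{1/3})}$.

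## 1 Introduction

Let $R$ and $S$ be disjoint finite sets of points in a metric space, and let $n=|R|+|S|$. We call the points of $R$ *terminals* and those of $S$ *Steiner vertices*. A *Steiner tree* is a tree whose vertex set consists of $R$ and a subset of $S$. It is a *$k$-ST* if this subset has at most $k$ elements, and its *bottleneck* is its maximum edge length. The *$k$-Bottleneck Steiner Tree* ($k$-BST) problem asks for a $k$-ST of minimum bottleneck.

Abu-Affash, Carmi and Katz [2] gave a polynomial-time 2-approximation for this problem and proved that no smaller ratio is possible unless $P=NP$. Their hard instances use a metric with distances 1 and 2, and so say nothing about points in the Euclidean plane. For that case, Abu-Affash [1] obtained the lower bound $\sqrt2$ and asked whether the ratio 2 can be improved. We know of no better bound in either direction. If Steiner points may be placed anywhere in the plane, an improvement is indeed possible: the lower bound is again $\sqrt2$ [19], and the ratio 1.866 can be attained [20]. Throughout this paper, the Steiner vertices must come from the given set $S$.

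Once the bottleneck is fixed, the problem in the plane becomes the Steiner tree problem in a unit disk graph. De Berg et al. [4] solve the latter in time $2^{O(\sqrt n)}$. They also prove a matching lower bound for induced grid graphs under ETH, which applies to $k$-BST for ratios below $\sqrt2$. Bhore et al. [5] give an $n^{O(\sqrt{|R|})}$-time algorithm, and Kisfaludi-Bak and Marx [11] study approximation schemes for the size of the tree.

In this paper, we show that the algorithm of [2] has the best polynomial-time ratio already in the plane, unless $P=NP$. We also give nearly tight time bounds for every smaller ratio. Put $\rho^*=2\cos15^\circ=\sqrt{2+\sqrt3}$.

| Fixed ratio $\rho$ | Time that suffices | Time that does not suffice |
|---|---|---|
| $1\le\rho<\rho^*$ | $2^{O(\sqrt n)}$ [4] | $2^{o(\sqrt n)}$, under ETH (Theorem 2) |
| $\rho^*\le\rho<2$ | $2^{O(n^{1/3}\log^2 n)}$ (Theorem 13) | $2^{o(n^{1/3})}$, under Gap-ETH (Theorem 1) |
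| $\rho\ge2$ | polynomial [2] | |

The middle range is special to the plane. In $\mathbb R^3$, under Gap-ETH, every ratio below 2 needs as much time as an exact solution, up to a constant factor in the exponent (Theorem 5).

The threshold and the cube root have a common cause. Allowing edges to grow by a factor of $\rho^*$ saves $\Omega(B)$ Steiner vertices in an optimal tree that branches at $B$ Steiner vertices, while a smaller factor may save none. When $B$ is large, this saving pays for the error of an approximation scheme with exponent about $n/B$. When $B$ is small, we find an optimal tree with exponent about $\sqrt B$, however many terminals there are. The two exponents meet at $B=n^{2/3}$.

Coordinates are rational, $|R|\ge2$, and running times omit factors polynomial in the input length. For $b>0$, let $G_b$ be the graph on $R\cup S$ that joins points at distance at most $b$. Let $\mathrm{st}(G_b)$ be the least number of Steiner vertices in a Steiner tree contained in $G_b$. The optimal bottleneck is at most $b$ if and only if $\mathrm{st}(G_b)\le k$.

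## 2 Hardness Results

ETH implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [10]. We use Gap-ETH [7, 14] in the following form: for some $\gamma>0$, this time does not suffice even to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses.

**Theorem 1** *Let $\rho<2$. Approximating the $k$-BST problem in the Euclidean plane within a factor $\rho$ is NP-hard. It cannot be done in time $2^{o(n^{1/3})}$ unless Gap-ETH fails, nor in time $2^{O(n^{1/3-\varepsilon})}$, for any $\varepsilon>0$, unless ETH fails.*

**Theorem 2** *Let $\rho<\rho^*$ be fixed. Unless ETH fails, the $k$-BST problem in the Euclidean plane has no $\rho$-approximation algorithm with running time $2^{o(\sqrt n)}$.*

Both proofs start from the following problem, where $\alpha$ denotes the independence number.

**Independent set with gap $g$:** Given a connected graph $F$ with $m$ vertices and maximum degree 3, and an integer $s$, distinguish $\alpha(F)\ge s$ from $\alpha(F)\le s-g$.

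For $g=1$, this problem is NP-hard and has no $2^{o(m)}$-time algorithm under ETH. For $g=\delta m$, with a suitable constant $\delta>0$, it has no $2^{o(m)}$-time algorithm under Gap-ETH and no $2^{O(m^{1-\varepsilon})}$-time algorithm under ETH. These standard facts follow from the linear-size, gap-preserving reduction from 3SAT to independent set in bounded-degree graphs [18]. The last one also uses the quasi-linear PCP theorem [6].

Connectivity and maximum degree 3 are obtained by two operations, each of which raises $\alpha$ by exactly 1. The first adds a vertex adjacent to one vertex of each component, together with a leaf attached to it. The second *splits* a vertex: it replaces the vertex by a path on three vertices and divides its edges between the two ends.

We first move the instance to the plane while keeping its additive gap, as in Marx's lower bounds for approximation schemes [15]. A *grid drawing* represents vertices by lattice points and edges by internally disjoint lattice paths.

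**Lemma 3** *In polynomial time one can compute a connected graph $F'$ of maximum degree 3, a grid drawing of $F'$ in an $O(m)\times O(m)$ box, and an integer $t$, such that $\alpha(F')=\alpha(F)+t$ and any two vertices of degree 3 are at distance at least 3 in $F'$.*

**Proof.** Place the vertices of $F$ on a horizontal line. Reserve three columns for each vertex and one row for each edge, and route the edges along them. Replace each crossing by the crossover gadget of Garey, Johnson and Stockmeyer [9]. This is a fixed connected plane graph whose insertion raises $\alpha$ by a fixed constant. Split the vertices of degree greater than 3, respecting the circular order of their edges. Finally, subdivide every edge twice, which raises $\alpha$ by 1 per edge. All replacements are local and of constant size, so refining the grid by a constant factor makes room for them. □

In particular, $|V(F')|=O(m^2)$.

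Give each vertex $v$ of $F'$ four *ports*, numbered 1 to 4 clockwise. Replace each edge by two parallel curves, its *sides*, and attach the sides to the ports without crossings, as follows.

- If $v$ has degree at most 2, the sides of its first edge go to ports 1 and 2, and those of its second edge go to ports 3 and 4.
- If $v$ has degree 3, the sides of its $i$-th edge in clockwise order go to ports $i$ and $i+1$.

An *island* is a maximal set of ports connected by sides. Let $N$ be the number of islands.

**Observation 1** *The four ports of a vertex lie in four different islands, and adjacent vertices share two islands. If $I$ is independent in $F'$, then the incidence graph between $I$ and the islands is a forest.*

**Proof.** An island is a single port, the two ends of a side, or the three ends of two sides that meet at port 2 or 3 of a vertex of degree 3. This gives the first assertion. Only an island of the last kind can be incident to two vertices of $I$. If the vertex of degree 3 has neighbors $x_1,x_2,x_3$, then its two islands of this kind join $x_1$ to $x_2$ and $x_2$ to $x_3$. Different vertices of degree 3 have disjoint neighborhoods, so no cycle arises. □

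A graph $G$ on $R\cup S$ is a *realization* of $F'$ if the components of $G[R]$ correspond to the islands, and the components of $G[S]$ are the following *gadgets*. Each vertex $v$ has one *cross*, adjacent exactly to the islands of its four ports. It also has three *links*, the $i$-th of which is adjacent exactly to the islands of ports $i$ and $i+1$.

The *rank* of a subset of a gadget is the amount by which the number of components containing terminals drops when this subset is added to $G[R]$.

**Lemma 4** *Let $G$ be a realization in which the smallest subset of rank 1 of every link has $c$ vertices, and let $\lambda,\mu\ge0$.*

*(a) If every cross has a subset of rank 3 with $3c-\lambda$ vertices, then $\mathrm{st}(G)\le c(N-1)-\lambda\alpha(F')$.*

*(b) Suppose that, in every cross, rank at least $j$ requires at least $jc-\mu$ vertices for $j=1,2$, and rank 3 requires at least $3c-\lambda-\mu$ vertices. Then $\mathrm{st}(G)\ge c(N-1)-\lambda\alpha(F')-\mu|V(F')|$.*

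**Proof.** (a) Take the given subsets in the crosses of a maximum independent set $I$. By Observation 1, exactly $N-3|I|$ components containing terminals remain. Since $F'$ is connected, the links together connect all islands. Hence $N-1-3|I|$ of them complete the tree.

(b) Add the Steiner vertices of an optimal tree to $G[R]$, one gadget at a time. Let the *gain* of a gadget be the resulting drop in the number of components containing terminals. The gains sum to $N-1$, and each is at most the rank of the subset used.

After a cross with gain 3 is added, its four islands are connected. By Observation 1, no later cross of an adjacent vertex can have gain 3. Thus at most $\alpha(F')$ crosses have gain 3. Summing the assumed bounds over all gadgets proves the claim. □

Next, we construct a set $\Lambda\subset\mathbb Z^2$ of $O(m^2)$ terminals and Steiner vertices whose unit distance graph is a realization. As in [19], chains of terminals serve as wires. With $e_1,e_2$ denoting the standard unit vectors, we require the following.

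1. A cross consists of a point $z$ and its four lattice neighbors. The only other points adjacent to it are $z\pm2e_1$ and $z\pm2e_2$.
2. A link consists of two points $z$ and $z+e_i$. The only other points adjacent to it are $z-e_i$ and $z+2e_i$.
3. No terminal is adjacent to two Steiner vertices.

To obtain $\Lambda$, refine the drawing of Lemma 3 and draw the sides of each edge as parallel lattice paths. At each vertex, draw four spokes, one per port, and join spoke $i$ to spoke $i+1$ by a path, for $i=1,2,3$. Beyond these paths, connect the spokes to their sides. The circular orders agree, so this requires no crossings. Refine once more by a constant factor, so that there are no unintended adjacencies, and take all lattice points of the drawing. Mark a cross at each center, and a link on a straight stretch of each joining path. All remaining points are terminals.

**Proof of Theorem 1.** Let $L=\lfloor|V(F')|/g\rfloor+2$. Scale $\Lambda$ by $L$, and add the $L-1$ lattice points between every two formerly adjacent points. The new points are terminals if both ends are terminals, and Steiner vertices otherwise. A link becomes a path of $c=3L-1$ points. A cross becomes a center with four *arms* of $2L-1$ points each. Set
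$$k=c(N-1)-L(s+t).$$

A whole cross has $8L-3=3c-L$ points. Therefore, if $\alpha(F)\ge s$, Lemma 4(a) gives $\mathrm{st}(G_1)\le k$.

Now let $1\le b<2$. An edge of $G_b$ that is not in $G_1$ has length $\sqrt2$, and it cuts a right-angled corner at a scaled point of $\Lambda$. By properties 1–3, it joins two terminals of one island, or the outer end of an arm or link to the island already adjacent to it, or the inner ends of two arms of one cross. So $G_b$ is a realization with the same value of $c$.

A subset of a cross with rank at least $j\ge1$ contains at least $j+1$ entire arms. For $j=1,2,3$, it thus has at least
$$4L-2\ge c-1,\qquad 6L-3=2c-1,\qquad 8L-4=3c-L-1$$
points, respectively. If $\alpha(F)\le s-g$, then Lemma 4(b), with $\lambda=L$ and $\mu=1$, yields
$$\mathrm{st}(G_b)\ge k+Lg-|V(F')|>k.$$

The optimal bottleneck is therefore at most 1 in the first case and at least 2 in the second, and any $\rho$-approximation distinguishes the two. Taking $g=1$ proves NP-hardness. For $g=\delta m$, we have $L=O(m)$ and $n=O(m^2L)=O(m^3)$, which gives both time bounds. □

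The long arms were needed to outweigh the one vertex per cross that can be saved by cutting corners. For ratios below $\rho^*$, a different embedding allows no such saving.

**Proof of Theorem 2.** We use the vertices of the tiling of the plane by regular triangles and dodecagons of side 1. Let $u_0,u_1,u_2$ be unit vectors at mutual angles of $120^\circ$, and let $\ell=1+2/\sqrt3$. For $z=(z_1,z_2)\in\mathbb Z^2$, put
$$X(z)=\ell\big(z_1(u_0-u_1)+z_2(u_0-u_2)\big),\qquad Y(z)=X(z)+\ell u_0 .$$
These points are the vertices of a honeycomb of side $\ell$. The *block* of $z$ consists of the six points
$$x_i(z)=X(z)+u_i/\sqrt3,\qquad y_i(z)=Y(z)-u_i/\sqrt3,\qquad i=0,1,2.$$
It is made of two unit triangles, joined by the unit edge $x_0(z)y_0(z)$. For $i=1,2$, there is also a unit edge from $y_i(z)$ to $x_i(z+e_i)$.

All other pairs of points are at distance at least $\rho^*$. Indeed, the triangles at adjacent honeycomb vertices have apexes at distance 1. The apex of one is at distance $\sqrt{(1+\sqrt3/2)^2+1/4}=\rho^*$ from the other two vertices of the other, and their bases are at distance $1+\sqrt3$. Triangles at non-adjacent honeycomb vertices are at distance at least $\sqrt3\,\ell-2/\sqrt3>2$.

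Replace each point of $\Lambda$ by its block, all six points inheriting its label. Then $n=O(m^2)$, the graph $G_1$ is a realization, and $G_b=G_1$ for $1\le b<\rho^*$.

Passing straight through a block takes the four points $x_i,x_0,y_0,y_i$, so $c=8$. Using one arm of a cross takes five points: four in the outer block and one in the central block. Connecting three or four arms to each other also takes the points $x_0$ and $y_0$ of the central block. Thus rank at least 1 requires 10 points. Rank at least 2 requires either four arms or three mutually connected arms, and hence at least 17 points. Rank 3 requires 22 points, and 22 suffice.

Lemma 4, with $\lambda=2$ and $\mu=0$, now gives
$$\mathrm{st}(G_1)=8(N-1)-2\alpha(F').$$
For $k=8(N-1)-2(s+t)$, the optimal bottleneck is at most 1 if $\alpha(F)\ge s$, and at least $\rho^*$ otherwise. Finally, move each point by at most $\eta$ to a rational point, where the constant $\eta>0$ satisfies $\rho(1+2\eta)<\rho^*-2\eta$. A $\rho$-approximation in time $2^{o(\sqrt n)}$ would then decide whether $\alpha(F)\ge s$ in time $2^{o(m)}$. □

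In $\mathbb R^3$, the problem can be solved exactly in time $2^{O(n^{2/3})}$ [4], and approximation does not help.

**Theorem 5** *Let $\rho<2$. Unless Gap-ETH fails, the $k$-BST problem in $\mathbb R^3$ has no $\rho$-approximation algorithm with running time $2^{o(n^{2/3})}$.*

**Proof.** Let $F'$ be $F$ with every edge subdivided twice, and order the edges at each vertex arbitrarily. Observation 1 and Lemma 4 do not use planarity. The centers and ports, with the spokes, joining paths and sides as edges, form a graph with $O(m)$ vertices and maximum degree at most 5. Such a graph has a polynomial-time computable grid drawing in a cube of side $O(\sqrt m)$ [8].

Refine this drawing and mark crosses and links as before, the arms of a cross now pointing in any four axis directions. Then repeat the proof of Theorem 1 with $g=\delta m$. After scaling, two points at distance less than 2 are again either consecutive or on the two sides of a corner, so the same bounds hold. This time $|V(F')|=O(m)$, so $L=O(1)$ and $n=O(m^{3/2})$. □

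## 3 $\rho^*$-Approximation Algorithm

As in [2], we try each distance $b$ between two input points as the bottleneck. Fix a value $b$ for which $R$ lies in one component of $G_b$, and scale so that $b=1$. Write $G=G_1$ and $G^+=G_{\rho^*}$. Our goal is a Steiner tree in $G^+$ with at most $\mathrm{st}(G)$ Steiner vertices. We will build three trees and show that one of them qualifies. In this section, Steiner trees are always pruned so that their leaves are terminals.

Divide the plane into half-open square *cells* of side $1/2$.

**Observation 2** *Let $D\subseteq U\subseteq R\cup S$. If a cell contains more than 24 points of $D$, then one of them can be deleted from $G[U]$ without separating any two other vertices.*

**Proof.** Each cell induces a clique, and edges from it reach at most 24 other cells. For each of these cells, keep the endpoint of one edge of $G[U]$ leading there, if there is one. Any other point of the cell can be deleted. □

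The first tree comes from the contraction technique introduced by Klein [12]. We use the following theorem of Bandyapadhyay et al. [3]. Given the $n$ points of a unit disk graph and an integer $1\le p\le n$, one can partition the points in polynomial time into $p$ sets with the following property. For each set $Z$, the graph obtained by contracting all edges inside $Z$ has a tree decomposition in which every bag is a union of $O(p)$ cliques.

**Lemma 6** *A Steiner tree in $G$ with at most $\mathrm{st}(G)+n/p$ Steiner vertices can be found in time $n^{O(p)}$. The same holds with $G^+$ in place of $G$.*

**Proof.** Let $Z$ be the smallest set of the partition, so $|Z|\le n/p$. It suffices to find a smallest set $D\subseteq S\setminus Z$ such that $R$ lies in one component of $G[R\cup Z\cup D]$, because this set has size at most $\mathrm{st}(G)$. By Observation 2, it has at most 24 points in each cell.

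Contract each component of $G[Z]$ to a node, and in each cell contract the points outside $Z$ to a node. A clique in the theorem above contains at most one contracted component of $G[Z]$, and its other points lie in $O(1)$ cells. The graph of nodes therefore has treewidth $O(p)$, and a decomposition of width $O(p)$ can be found in time $2^{O(p)}n^{O(1)}$.

For any $D$, the points of $R\cup Z\cup D$ in one node form a connected or empty set. Whether two such sets are adjacent depends only on the points chosen in these two nodes. So the usual dynamic program for Steiner trees applies. For each bag, it records the at most 24 points chosen in each cell, the partition of the nodes into components, and which components contain terminals. There are $n^{O(p)}$ such records. Since $G^+$ is a scaled unit disk graph, the same argument applies to it. □

We now define the local optima from which the other two trees are built. Sort the edges of $G$ by length, breaking ties arbitrarily, and give the $i$-th edge the *weight* $w(e)=n^3+i$. A forest with $j$ edges has weight in $[jn^3,(j+1)n^3)$. In particular, a *lightest* Steiner tree in $G$, that is, one of minimum weight, has $\mathrm{st}(G)$ Steiner vertices. Let $d_w$ denote weighted distance in $G$, and let $h$ denote distance measured in number of edges.

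A *branch vertex* of a Steiner tree is a Steiner vertex of degree at least 3. Terminals and branch vertices are *key vertices*, and they divide the tree into *key paths*. The *depth* $\mathrm{dep}(x)$ of a vertex on a key path is the number of edges between it and the nearer end of that path.

A Steiner tree $T$ in $G$ is *stable* if it satisfies two conditions.

**(S1)** If $A$ is a subpath of the path of $T$ between vertices $u$ and $v$, and no interior vertex of $A$ is a key vertex, then $w(A)\le d_w(u,v)$.

**(S2)** Deleting any Steiner vertex disconnects $G[V(T)]$.

If (S1) fails, replacing $A$ by a lightest path from $u$ to $v$ leads to a lighter Steiner tree. If (S2) fails, deleting the vertex does so. Hence lightest trees are stable. Weights are polynomially bounded integers, so any Steiner tree can be made stable in polynomial time without increasing its number of Steiner vertices.

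**Lemma 7** *Let $T$ be stable.*

*(a) $T$ is a Euclidean minimum spanning tree of its vertices. In particular, its edges meet only at common endpoints, they form angles of at least $60^\circ$, and its degrees are at most 6.*

*(b) A segment of length at most 1 meets $O(1)$ edges of $T$ that have a Steiner endpoint.*

*(c) If $y$ lies on a key path $Q$, and $y'$ is a vertex of $T$ not interior to $Q$, then $\mathrm{dep}(y)\le h(y,y')$.*

**Proof.** For (a), apply (S1) to single edges $A$. No edge on the path from $u$ to $v$ is heavier than $uv$ if $uv\in G$, and otherwise $uv$ is longer than every edge of $T$.

For (b), note that each cell contains at most 24 Steiner vertices of $T$, by (S2) and Observation 2.

For (c), assume that $y$ is interior to $Q$, since otherwise its depth is 0. The path of $T$ from $y$ to $y'$ begins with a subpath $A$ from $y$ to an end of $Q$. By (S1) and the choice of weights, $A$ has at most $h(y,y')$ edges. □

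The next lemma is the only place where the value of $\rho^*$ matters.

**Lemma 8** *Given a stable tree with $j$ Steiner vertices, of which $\beta$ are branch vertices, one can find in polynomial time a Steiner tree in $G^+$ with at most $j-\beta/2$ Steiner vertices.*

**Proof.** Color the tree properly with two colors, and delete the branch vertices of the color that has more of them. Let $v$ be a deleted vertex. None of its neighbors is deleted. There are at least three angles between consecutive edges at $v$, each at least $60^\circ$, so at most one exceeds $150^\circ$. Two neighbors forming an angle of at most $150^\circ$ have squared distance at most $1+1+\sqrt3=(\rho^*)^2$. The neighbors of $v$ therefore induce a connected subgraph of $G^+$, and so do all the remaining vertices together. □

It remains to handle trees with few branch vertices. We follow the plan of Klein and Marx [13] and of Marx, Pilipczuk and Pilipczuk [16] for planar graphs: bound the treewidth of the union of a local optimum and a global optimum, and then use dynamic programming. Their bounds, like that of [5], depend on the number of terminals. We need a bound that depends only on the number of branch vertices.

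Call a key path *direct* if both its ends are terminals.

**Lemma 9** *Suppose that a stable tree $H$ and a lightest tree $K_0$ each have at most $B$ branch vertices. Then some lightest tree $K$ has at least $|R|-1-10B$ direct key paths in common with $H$.*

**Proof.** A stable tree with $\beta$ branch vertices has $|R|+\beta-1$ key paths. At most $6\beta$ of them are not direct, so at least $|R|-1-5\beta$ are direct.

Let $G_R$ be the complete graph on $R$ weighted by $d_w$. By (S1), each direct key path of $H$ is a lightest path between its ends, and we regard it as an edge of $G_R$. Removing it from $H$ defines a cut of $R$. Again by (S1), it is a lightest edge across this cut, and no other direct key path of $H$ crosses the cut. Exchanging these edges in one at a time yields a minimum spanning tree $M$ of $G_R$ that contains them all.

Let $U$ be the union of the key paths of $K_0$ that are not direct. In $G_R$, contract the terminals of each component of $U$. The direct key paths of $K_0$ form a spanning tree of the contracted graph. This graph has a minimum spanning tree $M'\subseteq M$, and $M'$ omits at most $5B$ edges of $M$.

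Let $K$ be the union of $U$ and one lightest path for each edge of $M'$, using the key paths of $H$ wherever possible. Then $K$ is connected and contains $R$, and the weights of its pieces sum to at most $w(K_0)$. So $K$ is a lightest tree, and no edge is used twice.

Gluing disjoint copies of the paths to $U\cup R$ at their ends gives a tree with as many edges as $K$, and hence as many vertices. Thus no interior vertex of one of the paths lies on another piece, and they are all key paths of $K$. At least $|R|-1-10B$ of them come from $H$. □

For Steiner trees $H$ and $K$, let $\Gamma(H,K)$ be the graph formed from disjoint copies of $H$ and $K$ by identifying the two copies of each terminal.

**Lemma 10** *Let $B\ge2$. Let $H$ and $K$ be stable trees, each with at most $B$ branch vertices, that have at least $|R|-1-10B$ direct key paths in common. Then $\Gamma(H,K)$ has treewidth $O(\sqrt B\log B)$.*

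**Proof.** Call the common direct key paths *shared*. Let $\mathcal P$ and $\mathcal Q$ be the sets of the other key paths of $H$ and $K$, respectively. Each set has at most $11B$ members. We view paths as curves in the plane. We first charge each intersecting pair $(P,Q)\in\mathcal P\times\mathcal Q$ to one of its members, so that every path is charged $O(1)$ times.

Call a key path *short* if it is a single edge between two terminals. In any other key path, every edge has a Steiner endpoint. By (S1), the short paths of both trees belong to the unique minimum spanning forest of $G[R]$ under $w$. This forest is part of a Euclidean minimum spanning tree of $R$, so distinct short paths meet only at common endpoints. Together with Lemma 7(b), this shows that a short path meets $O(1)$ key paths of the other tree. We charge each pair containing a short path to such a path.

For each remaining pair $(P,Q)$, fix an intersection point. On the edges of $P$ and $Q$ through this point, choose the endpoints $x\in P$ and $y\in Q$ nearest to it. Each is within distance $1/2$ of the point, so $h(x,y)\le1$. Charge the pair to $P$ if $\mathrm{dep}(x)\le\mathrm{dep}(y)$, and to $Q$ otherwise. Here the depths are taken in $H$ and in $K$, respectively.

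Consider the pairs charged to $P$; the argument for $Q$ is symmetric. If $\mathrm{dep}(x)\le2$, the intersection point lies on one of the first three or last three edges of $P$. By Lemma 7(b), there are $O(1)$ such pairs. Now suppose that two pairs $(P,Q)$ and $(P,Q')$ charged to $P$ have their vertices $x$ and $x'$ in the same half of $P$, with $3\le\mathrm{dep}(x')\le\mathrm{dep}(x)$. The vertex $y'\in Q'$ is not interior to $Q$, so Lemma 7(c) gives
$$\mathrm{dep}(x)\le\mathrm{dep}(y)\le h(y,y')\le 1+\big(\mathrm{dep}(x)-\mathrm{dep}(x')\big)+1 .$$
This implies $\mathrm{dep}(x')\le2$, a contradiction. Hence at most two further pairs are charged to $P$.

Next, we simplify $\Gamma(H,K)$. Replace each key path by an edge, keeping only one copy of each shared path. Let $W$ consist of the ends of the paths in $\mathcal P\cup\mathcal Q$ and one arbitrary terminal. Repeatedly delete vertices of degree 1 and suppress vertices of degree 2 outside $W$. The shared paths form a forest, so the resulting multigraph $\Gamma'$ has $O(B)$ edges. Reversing these operations only subdivides edges, duplicates edges and adds leaves. Thus the treewidth of $\Gamma(H,K)$ is at most the maximum of 2 and the treewidth of $\Gamma'$.

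Each edge of $\Gamma'$ is a curve: a member of $\mathcal P$, a member of $\mathcal Q$, or a concatenation of shared paths. Let $\Sigma$ be the intersection graph of these curves. Apart from the pairs in $\mathcal P\times\mathcal Q$, any two curves come from a common tree and meet only at a common end. Each curve takes part in $O(1)$ intersections of this kind. Together with the charging above, this shows that any $j$ vertices of $\Sigma$ span $O(j)$ edges.

Matoušek [17] proved that an intersection graph of curves with $e\ge2$ edges has a set of $O(\sqrt e\log e)$ vertices whose removal leaves at most two thirds of the vertices in each component. Applying this recursively gives a tree decomposition of $\Sigma$ of width $O(\sqrt B\log B)$. Edges of $\Gamma'$ with a common end are adjacent in $\Sigma$. Replacing each curve in each bag by its two ends therefore gives a tree decomposition of $\Gamma'$ with bags at most twice as large. □

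The algorithm knows $H$ but not $K$, so it cannot compute this decomposition. The next lemma shows that it need not.

**Lemma 11** *Given a stable tree $H$ and an integer $\tau\ge1$, one can compute in time $n^{O(\tau)}$ a Steiner tree in $G$ that is no heavier than any Steiner tree $K$ in $G$ for which $\Gamma(H,K)$ has treewidth at most $\tau$.*

**Proof.** Fix a terminal $r$. A *state* is a triple $(Z,\pi,A)$, where

- $Z$ is a set of at most $\tau+2$ vertices of $G$ that contains $r$;
- $\pi$ is a partition of $Z$;
- $A$ is the set of terminals in a union of components of $H-Y$, for some set $Y$ of at most $\tau+2$ vertices.

Since $H$ has degree at most 6, the graph $H-Y$ has $O(\tau)$ components, and there are $n^{O(\tau)}$ states. A set of edges of $G$ *satisfies* a state if it connects the vertices within each class of $\pi$ and connects each terminal of $A$ to some vertex of $Z$.

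For each state, we store the lightest satisfying set found so far. We first test the empty set and all single edges against all states. We then test all unions of two stored sets, and repeat until no stored weight improves. This takes time $n^{O(\tau)}$. We return a Steiner tree contained in the set stored for $(\{r\},\{\{r\}\},R\setminus\{r\})$, or $H$ if no set is stored.

Let $K$ be as in the statement. Take a rooted tree decomposition of $\Gamma(H,K)$ whose bags contain $r$ and have size at most $\tau+2$. We may assume that the root bag is $\{r\}$, that each node has at most two children, and that each edge of $K$ is assigned to its own leaf, whose bag contains both its ends.

For a node $i$, let $K_i$ be the set of edges assigned in its subtree, and let $Z_i$ be the set of vertices of $K$ in its bag. Let $\pi_i$ be the partition of $Z_i$ by connectivity in $K_i$. Let $A_i$ be the set of terminals that occur below $i$ but not in its bag. The bag separates the vertices occurring only below $i$ from the rest of the graph, so $(Z_i,\pi_i,A_i)$ is a state. We claim that its stored weight is at most $w(K_i)$. At the root, this proves the lemma.

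The claim is clear at the leaves. For an inner node $i$, let $E$ be the union of the sets stored for its children. By induction $w(E)\le w(K_i)$, so it remains to show that $E$ satisfies the state of $i$.

Consider a path in $K_i$ whose ends lie in the bags of $i$ or its children. Divide it into maximal subpaths, each contained in $K_j$ for a single child $j$. By the properties of a tree decomposition, both ends of such a subpath lie in $Z_j$, so they are connected in $E$. Hence the ends of the whole path are connected in $E$. In particular, $E$ connects each class of $\pi_i$.

Finally, a terminal of $A_i$ lies in $Z_j\cup A_j$ for some child $j$, so $E$ connects it to a vertex $z\in Z_j$. Follow the path of $K$ from $z$ to $r$ until it first meets $Z_i$. This part of the path lies in $K_i$, so $E$ connects $z$ to $Z_i$. □

We can now assemble the algorithm. Let $p=\lceil n^{1/3}\rceil$ and $B=\lceil2n/p\rceil$, and let $\tau=O(\sqrt B\log B)$ be the bound of Lemma 10.

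**Algorithm 1** *Planar-BST*$(R,S,k)$

```
1: for each distance b between two input points, in increasing order, do
2:     if R lies in one component of G_b then
3:         G ← G_b;  G⁺ ← G_{ρ*b}
4:         T1 ← the tree of Lemma 6 in G⁺
5:         H  ← the tree of Lemma 6 in G, made stable
6:         T2 ← the tree obtained from H by Lemma 8
7:         T3 ← the tree obtained from H and τ by Lemma 11
8:         if one of T1, T2, T3 has at most k Steiner vertices then
9:             return this tree
```

**Lemma 12** *Whenever line 8 is reached, one of $T_1,T_2,T_3$ has at most $\mathrm{st}(G)$ Steiner vertices.*

**Proof.** Suppose first that some lightest tree has at least $B$ branch vertices. By Lemma 8, $\mathrm{st}(G^+)\le\mathrm{st}(G)-n/p$, so $T_1$ qualifies.

Suppose next that $H$ has at least $B$ branch vertices. Then $T_2$ has at most $\mathrm{st}(G)+n/p-B/2\le\mathrm{st}(G)$ Steiner vertices.

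Otherwise, $H$ and all lightest trees have fewer than $B$ branch vertices. By Lemmas 9 and 10, there is a lightest tree $K$ for which $\Gamma(H,K)$ has treewidth at most $\tau$. By Lemma 11, $T_3$ is a lightest tree as well, and so it has $\mathrm{st}(G)$ Steiner vertices. □

All three trees have bottleneck at most $\rho^*b$. By Lemma 12, the algorithm stops at the latest when $b$ is the optimal bottleneck. There are $O(n^2)$ iterations, each taking time $n^{O(p+\tau)}$, and $p+\tau=O(n^{1/3}\log n)$. We have proved the following.

**Theorem 13** *The $k$-BST problem in the Euclidean plane has a deterministic $\sqrt{2+\sqrt3}$-approximation algorithm with running time $2^{O(n^{1/3}\log^2n)}$.*
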